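\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Overlapped Arithmetic Codes Attain the Slepian-Wolf Limit for Uniform Binary Sources at Every Rational Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapped arithmetic codes have been studied since 2007 as an implementation of Slepian-Wolf coding. This paper proves a coding theorem for them, for a uniform binary source, memoryless finite-alphabet side information, and infinite-precision arithmetic. At every rational rate $r$ with $H(X|Y)<r<1$, the number of bit errors of the maximum-likelihood decoder has an exponentially decaying distribution, uniformly in the block length. A termination whose length does not depend on the block length makes the block error probability arbitrarily small, and the $M$-algorithm with polynomially many survivors suffices for decoding. More generally, when $2^r$ is algebraic, the code attains the Slepian-Wolf limit if and only if its \textit{Hamming Distance Spectrum} (HDS) stays bounded at every fixed distance. This happens exactly when $2^r$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. The real rates at which the limit is not attained form a set of Hausdorff dimension zero that contains a dense $G_\delta$ set. The constants in the error bounds are ineffective.
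\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $(X_1,Y_1),\dots,(X_n,Y_n)$ be drawn independently from a fixed law on a finite set. An encoder sees only $X^n$, while the decoder knows $Y^n$. Slepian and Wolf \cite{SW} showed that $X^n$ can be recovered with vanishing block error probability at every rate above $H(X|Y)$, and at no rate below it.

\subsection{Implementations of Slepian-Wolf Coding}
Most implementations transmit the syndrome of a linear code \cite{Wyner,DISCUS}, and some of them, such as polar codes \cite{Arikan}, provably reach the limit. A nonlinear alternative was proposed in \cite{GMO07,Artigas,GMO09}. One runs an arithmetic encoder with enlarged, and therefore overlapping, intervals. The decoder follows the $M$ most likely paths through the resulting ambiguities, and the last few symbols receive extra protection. For a uniform binary source, this \textit{overlapped arithmetic code} is determined by its rate $r$. There is no ensemble to average over, so random coding arguments do not apply.

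\subsection{Motivations of This Paper}
Fang and coauthors analyzed these codes through the \textit{Coset Cardinality Spectrum} (CCS) and the HDS $\psi(d;n)$; see the monograph \cite{FangBook}. In \cite{Fang}, Fang related the two spectra and determined the rates at which $\psi(3;n)$ diverges. He also conjectured that no divergence occurs at any distance when $2^r$ is transcendental. To our knowledge, the literature leaves three basic questions open.
\begin{itemize}
\item Does the code reach the Slepian-Wolf limit, even at the standard rate $r=1/2$?
\item How many survivors does the decoder need?
\item What does the convergence of the HDS say about decoding?
\end{itemize}
The CCS describes a Bernoulli convolution with ratio $2^{-r}$. The dimension theory of such measures \cite{Hochman,Shmerkin,KK,OAI} determines their entropies up to an error $o(n)$. An error of this size is too large to decide whether a whole block is recovered.

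\subsection{Contributions of This Paper}
We answer these questions for uniform binary sources with memoryless finite-alphabet side information, in infinite precision.
\begin{itemize}
\item For every rational $r\in(H(X|Y),1)$, the probability of $d$ or more bit errors is at most $C2^{-cd}$, and the decoder's equivocation is bounded, uniformly in $n$. Sending the last $t$ symbols verbatim makes the block error probability decay faster than every power of $t$. With the usual non-overlapped tail it also tends to zero as $t\to\infty$, uniformly in $n$ (Theorem~\ref{thm:coding}).
\item At these rates, keeping only $M$ survivors adds at most $CnM^{-c}$ to the block error probability (Theorem~\ref{thm:coding}).
\item For algebraic $2^r$, the limit is attained if and only if the HDS is bounded at every fixed distance. It is attained at all real rates outside a set of dimension zero, but it fails on a dense $G_\delta$ set (Theorem~\ref{thm:class}). Fang's conjecture follows from an elementary step along the way (Theorem~\ref{thm:hds}).
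\end{itemize}

The closest earlier work in method is that of Cheng, Fang, Ma and Zhang \cite{CFMZ}, extended in \cite{CFMZ2}, on the absolute continuity of Bernoulli convolutions. They count rounding errors in geometric progressions. They bound the number of errors from below by the subspace theorem, obtain from \cite{Shmerkin} an estimate that is subexponential in the length, and use entropy to replace the length by the number of errors. Our counting argument has the same three steps, and sums of shifted copies also occur in their work.

Their results concern densities, in the regime where the entropy exceeds $r$. We work in the opposite regime and count codewords, which raises two difficulties. The likely source blocks change with the side information, so we need a bound that is uniform over arbitrarily varying digit sets. Also, different error patterns may have exactly the same value. The final passage from short lists to unique decoding is in the spirit of \cite{PSW}, with a different proof that does not need linearity.

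Sect.~\ref{sec:oac} reviews the codes, and Sect.~\ref{sec:tools} states two known theorems. Sect.~\ref{sec:col} studies the column distance, and Sect.~\ref{sec:nb} counts the neighbors of a codeword. Sect.~\ref{sec:main} proves the coding theorem and its converse, and Sect.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Overview on Overlapped Arithmetic Codes}\label{sec:oac}
Throughout, $0<r<1$, $\beta\triangleq2^r$, $\B\triangleq\{0,1\}$ and $\T\triangleq\{0,\pm1\}$. Logarithms are to base $2$, and $h_2$ is the binary entropy function. The letters $C,c$ denote positive constants that may change from line to line. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X$ is uniform on $\B$ and $Y$ is the output of a channel $W(y|x)$ with a finite output alphabet.

For $a\in\Z^k$, let $\wt(a)$ be the number of its nonzero terms, and define its \textit{value}
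\[
s(a)\triangleq\sum_{i=1}^k a_i\beta^{k-i}.
\]
As in \cite{Fang}, the encoder maps $x\in\B^k$ to the interval
\[
{\cal I}(x)\triangleq\beta^{-k}\,[\ell(x),\ell(x)+1),\qquad \ell(x)\triangleq(\beta-1)s(x).
\]
Extending a word shrinks its interval. The \textit{tailless code} sends the coset index $m(X^n)\triangleq\lceil\ell(X^n)\rceil$, using $\lceil nr\rceil$ bits. Its HDS is
\[
\psi(d;n)\triangleq2^{-n}\left|\{(x,x')\in\B^n\times\B^n: m(x)=m(x'),\ \wt(x'-x)=d\}\right|.
\]

\begin{definition}[Two Terminations]
With a \emph{verbatim tail} of length $t\le n$, the encoder sends $m(X^n)$ and the last $t$ symbols of $X^n$. With a \emph{non-overlapped tail} \cite{GMO09,FangBook}, it encodes $t$ further source symbols $V\in\B^t$ at rate $1$. That is, it sends
\[
m_t\triangleq\lceil2^t\ell(X^n)\rceil+\langle V\rangle,\qquad\langle V\rangle\triangleq\sum_{i=1}^tV_i2^{t-i},
\]
and the decoder also has side information about $V$. Both terminations use $\lceil nr\rceil+t$ bits.
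\end{definition}

The \textit{maximum-likelihood} (ML) decoder returns the most likely source block consistent with what it has received. All ties are broken lexicographically. Its block error probabilities for the two terminations are denoted by $P_{\rm v}(n,t)$ and $P_{\rm no}(n,t)$.

The received point, $\beta^{-n}m(X^n)$ or $\beta^{-n}2^{-t}m_t$, lies in ${\cal I}(X^k)$ for every $k\le n$. At each depth $k\le n$, the \textit{$M$-algorithm} extends its survivors by one symbol, discards the words whose intervals miss this point, and keeps the $M$ most likely of the others given $Y^k$. A survivor at depth $n$ determines the non-overlapped tail, if there is one. The algorithm returns the most likely surviving block that is consistent with everything received.

\begin{definition}[Attaining the Limit]\label{def:attain}
The rate-$r$ code \emph{attains the Slepian-Wolf limit} if
\[
\lim_{t\to\infty}\ \sup_{n\ge t}P_{\rm v}(n,t)=0
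\]
for every channel $W$ with $H(X|Y)<r$.
\end{definition}

\section{Overview on Two Tools}\label{sec:tools}
Let $\mathbb K\subset\mathbb R$ be a number field, and let $S$ be a finite set of its places containing the archimedean ones. Put $N_S(z)\triangleq\prod_{v\in S}\|z\|_v$. The absolute values are normalized so that the product formula holds and the archimedean ones multiply to $|N_{\mathbb K/\mathbb Q}(z)|$. The following consequence of the subspace theorem is \cite[Theorem~2]{Evertse}, applied at one real place.

\begin{theorem}[Evertse's Inequality]\label{thm:ev}
For $T\ge0$ and $\eps>0$ there is $c>0$ with the following property. Let $z_0,\dots,z_T$ be algebraic integers in $\mathbb K$ with no vanishing nonempty subsum, all of whose conjugates have modulus at most $U$. Then
\[
|z_0+\dots+z_T|\ \ge\ c\,U^{-\eps}\,\frac{\max_i|z_i|}{\prod_iN_S(z_i)}.
\]
\end{theorem}

The second tool is part of \cite[Theorem~2.1]{Shmerkin}, in the form of \cite[Theorem~2.2]{RS}, rescaled to the integers. We write $q'\triangleq q/(q-1)$.

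\begin{theorem}[Shmerkin's Inverse Theorem]\label{thm:inv}
For $q>1$, $\eps>0$ and $D_0\ge1$, there are an integer $D\ge D_0$ and $\eps'>0$ such that the following holds for all large multiples $N$ of $D$. Let $\mu,\nu$ be probability vectors on $\{0,\dots,2^N-1\}$ with $\|\mu*\nu\|_q\ge2^{-\eps'N}\|\mu\|_q$. Then there are a set $A\subseteq\operatorname{supp}\mu$ and integers $R_i\ge1$, $0\le i<N/D$, such that:
\begin{enumerate}
\item $\|\mu|_A\|_q\ge2^{-\eps N}\|\mu\|_q$, and $\mu$ varies by a factor of at most $2$ on $A$;
\item for some integer translate $A'\subseteq[0,2^N)$ of $A$, every dyadic interval of length $2^{(i+1)D}$ that meets $A'$ contains exactly $R_i$ dyadic intervals of length $2^{iD}$ that meet $A'$;
\item $R_i\ge2^{(1-\eps)D}$ for at least $(-q'\log\|\nu\|_q-\eps N)/D$ indices $i$.
\end{enumerate}
\end{theorem}

\section{Column Distance}\label{sec:col}
\begin{definition}[Admissible Pattern and Column Distance]
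Put $\Gamma\triangleq8/(\beta-1)$. A pattern $a\in\T^k$ is \emph{admissible} if $|s(a)|\le\Gamma$. The \emph{column distance} $\Delta(k)$ is the least weight of an admissible $a\in\T^k$ with $a_1\ne0$.
\end{definition}

Since $(\Gamma+1)/\beta\le\Gamma$, every prefix of an admissible pattern is admissible, and so $\Delta$ is nondecreasing. Deleting leading zeros does not change the value. Hence two words with $|\ell(x)-\ell(x')|\le8$ differ in at least $\Delta(k)$ of the $k$ positions that start at their first difference.

\begin{definition}[Free and Regular Rates]
The rate $r$ is \emph{free} if $\beta$ is not a root of any nonzero polynomial with coefficients in $\T$. Equivalently, $s$ is injective on $\B^k$ for every $k$. The rate is \emph{regular} if:
\begin{itemize}
\item[(R1)] for some integer $R\ge1$, every $a\in\{0,\pm1,\pm2\}^k$, $k\ge1$, satisfies $s(a)=0$ or $|s(a)|\ge\beta^{-Rk}$;
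\item[(R2)] $\Delta(k)/\log k\to\infty$.
\end{itemize}
\end{definition}

A regular rate is free, because a nonzero pattern of value $0$ followed by zeros would make $\Delta$ bounded. Every rational rate is free too. Indeed, a nonzero root of a nonzero polynomial with coefficients in $\T$ is an algebraic unit, and a positive rational power of $2$ is not.

\begin{theorem}[Necessary and Sufficient Condition for Bounded HDS]\label{thm:hds}
We have $\sup_n\psi(d;n)<\infty$ for every $d$ if and only if $r$ is free. In that case, for each $d$, only finitely many admissible patterns with $a_1\ne0$ have weight $d$.
\end{theorem}
\begin{proof}
Let $r$ be free. Such a pattern has the form $(a',\pm1,0^j)$, where $a'$ is empty or is such a pattern of weight $d-1$. By induction there are finitely many $a'$. Since $s(a',\pm1)\ne0$, the inequality $\beta^j|s(a',\pm1)|\le\Gamma$ bounds $j$. The number of these patterns bounds $\psi(d;n)$ for $d\ge1$.

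{\bf Converse.} Let $a\in\T^k$ have value $0$ and weight $d\ge1$. Each of its $n-k+1$ shifts can be added to a fraction $2^{-d}$ of the words of $\B^n$ to give another binary word with the same $\ell$. Thus $\psi(d;n)\ge2^{-d}(n-k+1)$.
\end{proof}

In particular, when $\beta$ is transcendental, the series for $\psi(d)$ in \cite{Fang} has finitely many nonzero terms for every $d$. This proves the conjecture made there. For decoding we need the stronger property of regularity.

\begin{theorem}[Two Classes of Regular Rates]\label{thm:reg}
If $r$ is free and $\beta$ is algebraic, then $r$ is regular. Moreover, every $r$ outside a set of Hausdorff dimension zero is regular and satisfies $\inf_k\Delta(k)/k>0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:reg}.
\end{proof}

\section{Neighbors of a Codeword}\label{sec:nb}
\begin{definition}[Neighbors]
For $x\in\B^n$, let
\[
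{\cal N}_d(x)\triangleq\{x'\in\B^n:|\ell(x')-\ell(x)|\le4,\ \wt(x'-x)\le d\}.
\]
\end{definition}
The difference of any two words of ${\cal N}_d(x)$ is admissible. Our aim is to count these words by bounds that do not involve $n$.

\subsection{Where Neighbors Branch}
\begin{lemma}[Skeletons]\label{lem:sk}
Let $r$ be regular and $K\ge1$. There is an integer $w\ge3$ such that for all $n,d\ge1$ there is a list of at most $2^{1+2d/K}$ \emph{skeletons} with the following properties.
\begin{enumerate}
\item A skeleton is a family ${\cal J}$ of disjoint intervals of $w$ integers, called \emph{windows}, with $|{\cal J}|\le1+d/(K\log w)\le2d$.
\item For every $x\in\B^n$, each word of ${\cal N}_d(x)$ can be assigned a skeleton from the list so that two distinct words with the same skeleton have their first difference in one of its windows.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R2), choose $w\ge3$ with $\Delta(L)\ge2K\log L$ for all $L\ge w$. Parse $x'$ backwards from $n_0=n$. Given $n_k$, let $L_k$ be the least $L\in[w,n_k]$ such that $x'$ differs from $x$ in at least $K\log L$ positions of $(n_k-L,n_k]$, and put $n_{k+1}=n_k-L_k$. Stop if there is no such $L$. The windows are the intervals $[n_k-w+2,n_k+1]$, one for each $n_k$ obtained.

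We have $K\sum_k\log L_k\le d$, which gives the first property. The list consists of the skeletons of all sequences of integers $L_k\ge w$ that satisfy this inequality. Each such sequence has $2^{2d/K}\prod_kL_k^{-2}\ge1$, so their number is at most
\[
2^{2d/K}\sum_{j\ge0}\Big(\sum_{L\ge3}L^{-2}\Big)^j\le2^{1+2d/K}.
\]

Suppose that two words with the same skeleton first differ at $i$. Let $k$ be the largest index with $n_k\ge i$, and put $L=n_k-i+1$. If $L<w$, then $i$ is in the window of $n_k$. Otherwise the two words differ in at least $2K\log L$ positions of $[i,n_k]$, so one of them differs from $x$ in at least $K\log L$ of these positions. Hence $n_{k+1}$ exists and is at least $i-1$. The choice of $k$ forces $i=n_{k+1}+1$, which is in a window.
\end{proof}

\begin{corollary}[Exponential Bound on HDS]\label{cor:exp}
If $r$ is regular, there is $C_1>1$ such that $|{\cal N}_d(x)|\le C_1^d$, and hence $\psi(d;n)\le C_1^d$, for all $n$, $x$ and $d\ge0$.
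\end{corollary}
\begin{proof}
Take $K=1$. For $d\ge1$, a neighbor is determined by its skeleton and by its at most $2wd$ symbols in the windows.
\end{proof}

\subsection{Likely Neighbors Are Subexponentially Few}
The constant $C_1$ is too large for a union bound. We therefore use the fact that side information confines most blocks of the source to small sets. The next theorem allows these sets to vary arbitrarily. It counts distinct values, since distinct patterns may share a value: for example, $\beta^2-1=1$ when $r=1/2$.

\begin{theorem}[Bound in Terms of Length]\label{thm:len}
Assume {\rm(R1)}. Fix an integer $b\ge1$, $h\in(0,r)$ and $\eps>0$. The following holds for all large $k$. If ${\cal A}_1,\dots,{\cal A}_k\subseteq\T^b$ have at most $2^{hb}$ elements each, then every interval of length $1$ contains at most $2^{\eps kb}$ points of the set $s({\cal A}_1\times\dots\times{\cal A}_k)$.
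\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:len}.
\end{proof}

This says little about neighbors at a distance $d\ll n$. The following theorem covers them and is the main step of the paper. The \textit{$b$-blocks} are the intervals $((j-1)b,jb]$ contained in $[1,n]$, and $x_P$ denotes the restriction of $x$ to $P$.

\begin{theorem}[Bound in Terms of Distance]\label{thm:dist}
Let $r$ be regular. There is $C_0>0$, depending only on $r$, with the following property. For every integer $b\ge1$, $h\in(0,r)$ and $\eps>0$, there are a constant $C$ and families $\mathfrak B_{n,d}$, $n,d\ge1$, such that:
\begin{enumerate}
\item $|\mathfrak B_{n,d}|\le C2^{\eps d}$, and each $B\in\mathfrak B_{n,d}$ is a union of at most $C_0d/b$ of the $b$-blocks.
\item For every $x\in\B^n$, the set ${\cal N}_d(x)$ is a union of sets ${\cal N}^B$, $B\in\mathfrak B_{n,d}$, that satisfy the following. For any sets ${\cal A}_P\subseteq\B^b$ with $|{\cal A}_P|\le2^{hb}$, at most $C2^{\eps d}$ words $x'\in{\cal N}^B$ have $x'_P\in{\cal A}_P$ for all $b$-blocks $P\subseteq B$.
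\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:dist}.
\end{proof}

Note that $\mathfrak B_{n,d}$ does not depend on $x$. Thus the source only has to look typical on subexponentially many sets of $O(d)$ positions, however large $n$ is.

\section{Bridging HDS with the Slepian-Wolf Limit}\label{sec:main}
\subsection{Achievability}
If $H(X|Y)<r$, the two rows of $W$ differ. We then fix $\gamma\in(0,1)$ with $\sum_y\sqrt{W(y|0)W(y|1)}\le\gamma$.

\begin{lemma}[Coupling Bound]\label{lem:coup}
Let $r$ be regular and $H(X|Y)<r$. There are $C,c>0$, depending only on $r$ and $W$, such that
\[
\Pr\{\wt(\tilde X^n-X^n)\ge d\}\le C2^{-cd}\qquad(n,d\ge1)
\]
whenever $(\tilde X^n,Y^n)$ has the same law as $(X^n,Y^n)$ and $|\ell(\tilde X^n)-\ell(X^n)|\le4$ almost surely.
\end{lemma}
\begin{proof}
We use most of the side information to form a short list, and the remainder to test its members. Choose an integer $k$ and a number $h$ with $H(X|Y)+1/k<h<r$. Then choose $\eta\in(0,1/2)$ with
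\begin{equation}\label{eq:eta}
C_0\,(h_2(\eta)+\eta)\le\tfrac1{2k}\log(1/\gamma).
\end{equation}
Let $\Lambda_1,\dots,\Lambda_k$ be the residue classes modulo $k$, and let $b$ be a multiple of $k$. For a $b$-block $P$, put
\[
{\cal A}_P^\sigma(y)\triangleq\Big\{v\in\B^P:\prod_{i\in P\setminus\Lambda_\sigma}p_{X|Y}(v_i|y_i)\ge2^{-(h-1/k)b}\Big\}.
\]
This set has at most $2^{hb}$ elements and does not depend on the symbols of $y$ in $\Lambda_\sigma$. Call $P$ \emph{atypical} for $(x,y)$ if $x_P\notin{\cal A}_P^\sigma(y)$ for some $\sigma$. By the law of large numbers, we can fix $b$ so that a block is atypical for $(X^n,Y^n)$ with probability at most $4^{-1/\eta}$. Apply Theorem~\ref{thm:dist} with $b$, $h$ and a small $\eps$, and put $N=C_0d/b$.

Call $(x,y)$ \emph{good} if every $B\in\mathfrak B_{n,d}$ contains at most $\eta N$ atypical blocks. Since blocks are independent,
\begin{equation}\label{eq:bad}
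\Pr\{(\tilde X^n,Y^n)\text{ is not good}\}\le C2^{\eps d}\,2^N4^{-N}=C2^{(\eps-C_0/b)d}.
\end{equation}

Let ${\cal L}_\sigma(x,y)$ consist of the $x'\in{\cal N}_d(x)$ such that every $B\in\mathfrak B_{n,d}$ contains at most $\eta N$ blocks with $x'_P\notin{\cal A}^\sigma_P(y)$. To count these words, choose $B$ with $x'\in{\cal N}^B$, then the exceptional blocks in $B$, and then their contents. Apply Theorem~\ref{thm:dist} with singletons on the exceptional blocks. By \eqref{eq:eta},
\begin{equation}\label{eq:list}
|{\cal L}_\sigma(x,y)|\le C2^{2\eps d}\,2^{h_2(\eta)N+\eta Nb}\le C2^{2\eps d}\gamma^{-d/(2k)}.
\end{equation}

Suppose that $x$ and $x'$ differ in exactly $d$ positions, $d_\sigma$ of which are in $\Lambda_\sigma$. Put
\[
F_\sigma\triangleq\gamma^{-d_\sigma}\prod_{i\notin\Lambda_\sigma}W(y_i|x_i)\prod_{i\in\Lambda_\sigma}\sqrt{W(y_i|x_i)W(y_i|x'_i)}.
\]
The geometric mean of $F_1,\dots,F_k$ is $\gamma^{-d/k}W^n(y|x)^{1-1/(2k)}W^n(y|x')^{1/(2k)}$. Therefore
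\[
\Pr\{X^n=x,\tilde X^n=x',Y^n=y\}\le2^{-n}\min\{W^n(y|x),W^n(y|x')\}\le\frac{2^{-n}\gamma^{d/k}}{k}\sum_{\sigma=1}^kF_\sigma.
\]
Sum this over the triples with $x'\in{\cal N}_d(x)$, $\wt(x'-x)=d$ and $(x',y)$ good. In the $\sigma$-th term, relax goodness to $x'\in{\cal L}_\sigma(x,y)$, which does not involve the symbols of $y$ in $\Lambda_\sigma$. The sum of $F_\sigma$ over those symbols is at most $\prod_{i\notin\Lambda_\sigma}W(y_i|x_i)$. So the total is at most $\gamma^{d/k}\max|{\cal L}_\sigma(x,y)|$. With \eqref{eq:bad} and \eqref{eq:list},
\[
\Pr\{\wt(\tilde X^n-X^n)=d\}\le C2^{(\eps-C_0/b)d}+C2^{2\eps d}\gamma^{d/(2k)}.
\]
Both terms decay exponentially if $\eps$ is small. Summing over distances proves the lemma.
\end{proof}

\begin{theorem}[Coding Theorem]\label{thm:coding}
Let $r$ be regular, for example rational, and let $H(X|Y)<r$. There are $C,c>0$, depending only on $r$ and $W$, such that the following hold.
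\begin{enumerate}
\item For all $n,d\ge1$, the ML estimate $\hat X^n$ for the tailless code satisfies $\Pr\{\wt(\hat X^n-X^n)\ge d\}\le C2^{-cd}$. Also $H(X^n|Y^n,m(X^n))\le C$.
\item For $1\le t\le n$, we have $P_{\rm v}(n,t)\le C2^{-c\Delta(t)}$. This bound is $o(t^{-K})$ for every $K$.
\item If $\beta$ is an algebraic integer, as it is for rational $r$, or is transcendental, then $\sup_nP_{\rm no}(n,t)\to0$ as $t\to\infty$.
\item With either termination, and for all $n$, $t$ and $M$, the block error probability of the $M$-algorithm exceeds that of the ML decoder by at most $CnM^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi$ be any function on $\B^n$ such that $\phi(x)=\phi(x')$ implies $|\ell(x)-\ell(x')|\le4$. Let $\tilde X^n$ be a conditionally independent copy of $X^n$ given $(Y^n,\phi(X^n))$. Lemma~\ref{lem:coup} applies to it. Let $\rho_\phi$ be the rank of $X^n$ in its fiber of $\phi$, ordered by decreasing likelihood given $Y^n$. If $C_1^d\le M$, then by Corollary~\ref{cor:exp} the first $M$ words of the fiber have at least the posterior mass of any set ${\cal N}_d(x)$. Taking the largest such $d$ gives
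\begin{equation}\label{eq:rank}
\Pr\{\rho_\phi>M\}\le\Pr\{\wt(\tilde X^n-X^n)>d\}\le CM^{-c}.
\end{equation}

1) Take $\phi=m$. The equivocation is at most $H(\rho_\phi)\le\E\log(\rho_\phi(\rho_\phi+1))$, which is bounded by \eqref{eq:rank}. If the posterior mass of $\hat X^n$ is less than $1/(2M)$, then $\rho_\phi>M$ with conditional probability at least $1/2$. Otherwise $\tilde X^n=\hat X^n$ with conditional probability at least $1/(2M)$. Hence
\[
\Pr\{\wt(\hat X^n-X^n)\ge d\}\le2CM^{-c}+2MC2^{-cd}.
\]
Choose $M=\lceil2^{cd/2}\rceil$ and decrease $c$.

2) Let $\phi$ consist of $m$ and the last $t$ symbols. The ML decoder is at least as good as the decoder that returns $\tilde X^n$. If $\tilde X^n\ne X^n$, their first difference precedes the last $t$ positions, so their distance is at least $\Delta(t)$. Apply Lemma~\ref{lem:coup} and (R2).

3) Let $(\tilde X^n,\tilde V)$ be a conditionally independent copy of $(X^n,V)$ given $m_t$ and all the side information. Put $\alpha=\ell(\tilde X^n)-\ell(X^n)$. Then $|\alpha|<1$ and
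\[
\langle V\rangle-\langle\tilde V\rangle\in\{\lfloor2^t\alpha\rfloor,\lceil2^t\alpha\rceil\}.
\]
In particular, $\tilde X^n=X^n$ implies $\tilde V=V$. Fix $d$. By Lemma~\ref{lem:coup}, the distance between $\tilde X^n$ and $X^n$ is at least $d$ with probability at most $C2^{-cd}$. If it lies in $[1,d)$, then by Theorem~\ref{thm:hds} the number $\alpha$ belongs to a finite set that does not depend on $n$ or $t$. Each such $\alpha$ is transcendental or is an algebraic integer with $0<|\alpha|<1$, so it is irrational.

The sums of a bounded number of terms $\pm2^{-i}$, $i\ge1$, form a compact set of rational numbers. Hence, for each of these $\alpha$, two tails whose values differ by $j\in\{\lfloor2^t\alpha\rfloor,\lceil2^t\alpha\rceil\}$ have distance at least $\omega_t$, where $\omega_t\to\infty$. For such a $j$,
\[
\Pr\{\langle V\rangle-\langle\tilde V\rangle=j\}\le2^{-t}\sum_{\langle v\rangle-\langle v'\rangle=j}\ \sum_y\min\{W^t(y|v),W^t(y|v')\}\le\gamma^{\omega_t}.
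\]
Thus $\limsup_t\sup_nP_{\rm no}(n,t)\le C2^{-cd}$. Let $d\to\infty$.

4) At depth $k$, every word whose interval contains the received point has its $\ell$-value within $1$ of $\ell(X^k)$. All these words lie in the fiber of $X^k$ for at least one of the two maps $\lfloor\ell/4\rfloor$ and $\lfloor(\ell+2)/4\rfloor$. By \eqref{eq:rank} with length $k$, the true prefix is first discarded at depth $k$ with probability at most $2CM^{-c}$. If it is never discarded and the ML decoder is correct, the $M$-algorithm is correct. Sum over $k\le n$.
\end{proof}

For example, at a rational rate $r>H(X|Y)$, take $t=\lceil\log n\rceil$ and $M=\lceil n^{2/c}\rceil$. The total rate tends to $r$, the block error probability tends to zero, and decoding uses polynomially many arithmetic operations and comparisons.

\subsection{Converse and Classification}
\begin{theorem}[Which Rates Attain the Limit]\label{thm:class}
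For the source model of Sect.~\ref{sec:oac}, and in the sense of Definition~\ref{def:attain}, the following hold.
\begin{enumerate}
\item If $2^r$ is algebraic, the following are equivalent: the code attains the Slepian-Wolf limit; $\sup_n\psi(d;n)<\infty$ for every $d$; the rate $r$ is free. They hold for every rational $r$.
\item For every $r$ outside a set of Hausdorff dimension zero, the code attains the limit. At these rates, $\sup_{n\ge t}P_{\rm v}(n,t)$ decays exponentially in $t$ whenever $H(X|Y)<r$.
\item There is a dense $G_\delta$ set of rates, containing all rates that are not free, on which $\sup_{n\ge t}P_{\rm v}(n,t)=1$ for every $t$ and every channel with $H(X|Y)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove 3) first. If $H(X|Y)>0$, there are a letter $y_0$ and $p_0>0$ with $p_{X,Y}(x,y_0)\ge p_0$ for both $x$. Let $r_0$ be a rate that is not free, so that two distinct words of some length $k$ have the same value at $r_0$. Reveal to the decoder the value at $r_0$ of every $k$-block of $X^n$, together with the leftover symbols. This determines $\ell_{r_0}(X^n)$. The blocks remain independent, and each is decoded wrongly with probability at least $p_0^k$. So the success probability is at most $(1-p_0^k)^{\lfloor n/k\rfloor}$. Each further bit of information multiplies this bound by at most $2$.

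For $j\ge2$, choose $n\ge j$ with $(1-j^{-k})^{\lfloor n/k\rfloor}\le2^{-j}$. Let $O(r_0,j)$ be the open set of rates $r$ with $|\ell_r(x)-\ell_{r_0}(x)|<1/2$ for all $x\in\B^n$. At these rates, $m(x)$ is determined by $\ell_{r_0}(x)$ and one more bit. Therefore $1-P_{\rm v}(n,t)\le2^{t+1-j}$ once $j\ge\max\{t,1/p_0\}$.

The rates $r_0$ are dense. Indeed, the greedy algorithm gives $1=\sum_{i\ge1}e_i\beta^{-i}$ with $e_i\in\B$, and the positive roots of the truncated equations converge to $\beta$. By Baire's theorem, $\bigcap_j\bigcup_{r_0}O(r_0,j)$ is the required set.

Statements 1) and 2) now follow from Theorems~\ref{thm:hds}, \ref{thm:reg} and~\ref{thm:coding}, together with 3).
\end{proof}

The set in 3) is uncountable, so it contains rates with $2^r$ transcendental. At these rates the HDS is bounded, and yet the limit is not attained. Thus the hypothesis in 1) that $2^r$ is algebraic cannot be dropped.

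\section{Conclusion}\label{sec:concl}
For uniform binary sources with memoryless side information, overlapped arithmetic codes reach the Slepian-Wolf limit at every rational rate, with their usual termination and their usual decoder. For algebraic $2^r$, the divergence of the HDS studied in \cite{Fang} is the only obstruction.

Several questions remain. Our constants are ineffective, so the theorem does not prescribe a tail length or a list size for a given block length. Nonuniform sources and finite-precision encoders are not covered. Finally, we do not know whether the error probability decays exponentially in $t$ at rational rates. A linear lower bound on $\Delta$ would suffice, but it looks difficult. For $r=1/2$, the number $2^k\sqrt2-\lfloor2^k\sqrt2\rfloor$ is the value of an admissible pattern, so such a bound would imply that the ones in the binary expansion of $\sqrt2$ have positive lower density.

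\appendices
\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
\subsection{Algebraic $\beta$}
The use of the subspace theorem to exclude sparse expansions is classical; compare \cite{CZ} and \cite[Sect.~6]{CFMZ}. Let $\mathbb K=\mathbb Q(\beta)$, and choose a positive integer $e$ such that $e\beta$ is an algebraic integer. There is $C>1$ such that, for every $a\in\{0,\pm1,\pm2\}^k$, the number $e^ks(a)$ is an algebraic integer whose conjugates and norm have modulus at most $C^k$. A nonzero algebraic integer has norm of modulus at least $1$, and (R1) follows.

Let $S$ consist of the archimedean places and the primes dividing $e$ or $e\beta$. Then $N_S(e)=N_S(\beta)=1$, and $N_S(z)\le|N_{\mathbb K/\mathbb Q}(z)|$ for algebraic integers $z\in\mathbb K$. Fix an integer $E$ with $\beta^{E-1-R}>C^2$. Let $a\in\T^k$ be admissible, with $a_1\ne0$ and $k=Ej$. Suppose that $a$ has $T$ nonzero terms in $(j,k]$. Write
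\[
s(a)=z_0+z_1+\dots+z_T,\qquad z_0=\beta^{k-j}s(a_1,\dots,a_j),
\]
where $z_1,\dots,z_T$ are signed powers of $\beta$. Since $r$ is free, no nonempty subsum vanishes.

The algebraic integers $e^kz_i$ have conjugates of modulus at most $C^k$. Also $N_S(e^kz_0)\le C^j$, and $N_S(e^kz_i)=1$ for $i\ge1$. Theorem~\ref{thm:ev} with $\eps=1/E$, followed by (R1), gives
\[
\Gamma\ge|s(a)|\ge c_T\,C^{-2j}|z_0|\ge c_T\left(\beta^{E-1-R}C^{-2}\right)^j,
\]
where $c_T>0$ depends only on $\beta$ and $T$. So $j$ is bounded in terms of $T$. In other words, the least possible number of nonzero terms in $(j,Ej]$ tends to infinity with $j$. Summing over $j=1,E,E^2,\dots$ proves (R2).

\subsection{Rates Outside a Set of Dimension Zero}
This is a standard covering argument; compare \cite{Hochman}. It suffices to treat $\lambda=1/\beta\in(1/2,\lambda_0]$ for each fixed $\lambda_0<1$. Fix $\lambda_1\in(\lambda_0,1)$, and let $g$ be a polynomial with coefficients in $\{0,\pm1,\pm2\}$ and $g(0)\ne0$. By Jensen's formula, $g$ has at most $N=N(\lambda_1)$ zeros $\zeta_i$ in $|z|<\lambda_1$. Dividing by their Blaschke factors leaves a zero-free function on this disk, bounded by $2/(1-\lambda_1)$ and of modulus at least $1$ at the origin. Harnack's inequality gives $|g(\lambda)|\ge c\prod_i|\lambda-\zeta_i|$ on $[0,\lambda_0]$, with $c$ independent of $g$. Thus, for small $u$, the set of $\lambda\in[0,\lambda_0]$ with $|g(\lambda)|\le u$ is covered by $N$ intervals of length $Cu^{1/N}$.

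If (R1) fails, then for every $R$ there are infinitely many $k$ such that one of at most $5^k$ such polynomials satisfies $|g(\lambda)|\le\lambda_0^{Rk}$. The set of these $\lambda$ has dimension at most $N\log5/(R\log(1/\lambda_0))$.

If $\inf_k\Delta(k)/k=0$, then for every $\delta\in(0,1/2)$ there are infinitely many $k$ such that one of at most $2^{(h_2(\delta)+\delta)k}$ such polynomials satisfies $|g(\lambda)|\le C\lambda_0^k$. The set of these $\lambda$ has dimension at most $N(h_2(\delta)+\delta)/\log(1/\lambda_0)$. Letting $R\to\infty$ and $\delta\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:len}}\label{app:len}
We adapt the flattening strategy of \cite{Shmerkin}, taking the worst case over all digit sets and counting points without multiplicity.

Put $\Theta=\beta^b$ and $Q=2^{hb}<\Theta$. A \emph{$k$-set} is a sumset $\Sigma=\sum_{j=0}^{k-1}\Theta^j{\cal E}_j$, where ${\cal E}_j\subseteq s(\T^b)$ and $1\le|{\cal E}_j|\le Q$. It has at most $Q^k$ points and lies in $[-C\Theta^k,C\Theta^k]$. By (R1), its points are $\Theta^{-Rk}$-separated. For $z\in\Z$, put $f_\Sigma(z)=|\Sigma\cap[z,z+1)|$. Fix $q>1$ and define
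\[
S_k\triangleq\max_{k\text{-sets }\Sigma}\|f_\Sigma\|_q,\qquad\tau\triangleq\limsup_{k\to\infty}\frac{\log S_k}{k}\in[0,\log Q].
\]
We show that $\tau\le(\log Q)/q$. Since $\max f_\Sigma\le S_k$ and $q$ is arbitrary, this proves the theorem. Suppose instead that $g\triangleq\tau-(\log Q)/q>0$.

\begin{lemma}[Flattening]\label{lem:flat}
Under this supposition, for every $\sigma>0$ there is $c>0$ such that
\[
\|\mathbf 1_P*f_\Sigma\|_q\le|P|\,2^{(\tau-c)k}
\]
for all large $k$, all $k$-sets $\Sigma$, and all $P\subset\Z$ of diameter at most $\Theta^k+1$ with $|P|\ge2^{\sigma k}$.
\end{lemma}
\begin{proof}
Choose, in this order, a small $\eps$ with $\Theta^{1-\eps}\ge Q$, a large $D_0$, the numbers $D,\eps'$ of Theorem~\ref{thm:inv}, and a small $c\le\frac12\eps'\log\Theta$. Suppose that the inequality fails, and write $f=f_\Sigma$. Young's inequality gives $\|f\|_q>2^{(\tau-c)k}$, while $\|f\|_q\le2^{(\tau+c)k}$ for large $k$.

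Take a multiple $N$ of $D$ with $k\log\Theta\le N\le k\log\Theta+O(D)$, large enough that both supports can be translated into $[0,2^N)$. Theorem~\ref{thm:inv} applies to the normalizations of $f$ and $\mathbf 1_P$. It gives a set $A$ with $|A|=\prod_iR_i$ and
\begin{equation}\label{eq:fA}
\|f\|_q\le2^{\eps N+1}|A|^{-1/q'}\sum_{z\in A}f(z).
\end{equation}
At least $(\sigma k-\eps N)/D$ indices $i$ are \emph{full}, meaning that $R_i\ge2^{(1-\eps)D}$.

The sum in \eqref{eq:fA} counts the $y\in\Sigma$ with $\lfloor y\rfloor\in A$. Write $y=\sum_iy_i$, where $y_i$ collects the terms with $2^{iD}\le\Theta^j<2^{(i+1)D}$. Then $y_i$ ranges over a $k_i$-set dilated by at least $2^{iD}$, where $k_i\le\kappa+1$ and $\kappa\triangleq D/\log\Theta$. Moreover $|\sum_{i'<i}y_{i'}|\le C2^{iD}$, with $C$ independent of $D$.

Choose the $y_i$ in decreasing order of $i$. Once those with index above $i$ are chosen, $y$ is known to within $C2^{(i+1)D}$. The structure of $A$ then confines $y$, and hence $y_i$, to $CR_i$ intervals of length $2^{iD}$. By H\"older's inequality, the number of choices for $y_i$ is at most
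\[
(CR_i)^{1/q'}S_{k_i}\le R_i^{1/q'}2^{(\tau+2\eps)\kappa}.
\]
Here we used that $S_j\le C_\eps2^{(\tau+\eps)j}$ for all $j$ and that $D_0$ is large. If $i$ is full, then $R_i\ge Q^\kappa$, and the trivial bound is better:
\[
Q^{\kappa+1}\le Q\,R_i^{1/q'}Q^{\kappa/q}\le R_i^{1/q'}2^{(\tau+2\eps-g)\kappa}.
\]
Multiplying these bounds and using \eqref{eq:fA}, we obtain
\[
\log\|f\|_q\le\Big(\tau-\frac{g\sigma}{\log\Theta}+O(\eps)\Big)k+O(D).
\]
For small $\eps$ and $c$, and large $k$, this contradicts $\|f\|_q>2^{(\tau-c)k}$.
\end{proof}

Let $k$ be large, $k_1=\lfloor k/(R+1)\rfloor$ and $k_2=k-k_1$, so that $Rk_1\le k_2\le Rk_1+R$. Write a $k$-set as $\Sigma=\Theta^{k_2}\Sigma_1+\Sigma_2$, where $\Sigma_i$ is a $k_i$-set. Put
\[
P_z\triangleq\{\lfloor\Theta^{k_2}y\rfloor:y\in\Sigma_1\cap[z,z+1)\}.
\]
Separation gives $|P_z|=f_{\Sigma_1}(z)$. Hence $f_\Sigma(i)\le F(i)+F(i-1)$, where $F=\sum_z\mathbf 1_{P_z}*f_{\Sigma_2}$. The supports of the terms of $F$ have bounded overlap. Take $\sigma=g/(2R)$. Apply Lemma~\ref{lem:flat} when $|P_z|\ge2^{\sigma k_2}$, and Young's inequality otherwise. This gives
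\[
\|f_\Sigma\|_q^q\le C\sum_z\|\mathbf 1_{P_z}*f_{\Sigma_2}\|_q^q\le CS_{k_1}^q2^{q(\tau-c)k_2}+C2^{\sigma(q-1)k_2}Q^{k_1}S_{k_2}^q.
\]
The logarithms of the last two terms are at most $q\tau k-qck_2+o(k)$ and $q\tau k-qgk_1/2+o(k)$. These bounds hold for all $k$-sets and all large $k$, which contradicts the definition of $\tau$.

\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}
The set $B$ will cover the windows near which $x'-x$ is dense, and Theorem~\ref{thm:len} applies there directly. If the other windows carried much entropy, a sum of shifted pieces of independent patterns would be a sparse pattern with too many values in a short interval. The following lemma controls the information lost when a pattern is replaced by its value.

\begin{lemma}[Reading a Window from a Value]\label{lem:read}
Let $r$ be free. There are $\varrho\in(0,1)$ and $C_2\ge1$ such that, for all $y\in\mathbb R$, $w\ge3$ and $T\ge0$, at most $(C_2(w+T))^{C_2}$ words $v\in\B^w$ satisfy
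\[
y=s(v)+\sum_{i\ge1}z_i\beta^{-i}
\]
for some finitely supported integer sequence $(z_i)$ with $\sum_i|z_i|\varrho^i\le T$.
\end{lemma}
\begin{proof}
Fix one solution $(v',z')$. For any solution $(v,z)$, put
\[
\xi=s(v-v')=\sum_{i\ge1}(z'_i-z_i)\beta^{-i}.
\]
Since $r$ is free, $\xi$ determines $v$. If $\beta$ is transcendental, then $v=v'$.

Suppose that $\beta$ is algebraic. Let $1/\varrho$ be the least modulus greater than $1$ among its conjugates. At each place of $\mathbb Q(\beta)$, use the first expression for $\xi$ if $\beta$ has absolute value at most $1$ there, and the second otherwise. The finite places show that $\xi$ is an algebraic integer. The others show that its conjugates have modulus at most $\max\{w,2T\}$. The integers of $\mathbb Q(\beta)$ form a lattice under the Minkowski embedding, so there are at most $(C(w+T))^{\deg\beta}$ such $\xi$.
\end{proof}

\subsection{Parameters}
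Fix $\delta\in(0,1/2)$ such that $1/\delta$ is an integer and $h_\delta\triangleq h_2(\delta)+\delta<r$. Put $C_0=6/\delta$.

Let $K$ be large, and take $w$ from Lemma~\ref{lem:sk}. Let $0<\theta\le1/(8w)$ be small, and put $I=\lceil1/\theta\rceil$. Choose integers $b_0,\dots,b_I$, each dividing the next, as follows.
\begin{itemize}
\item $b_0$ is a multiple of $b/\delta$ with $b_0\ge\max\{2w,C_0\}$ and $4h_2(C_0/(4b_0))\le\theta$.
\item $L=b_{i+1}$ is so large that $\log(1+2\Gamma L)\le\theta^2L$, and that Theorem~\ref{thm:len} gives the bound $2^{\theta^2L}$ at total length $L$ in two cases: for block length $b$ with exponent $h$, and for block length $b_i$ with exponent $h_\delta$.
\end{itemize}
None of these parameters depends on $n$, $d$ or $x$.

\subsection{The Sets $B$}
Let $x'\in{\cal N}_d(x)$ have skeleton ${\cal J}$, and extend $a=x'-x$ by zeros to $\Z$. For an interval $P$ of integers, define its \emph{surplus} $e(P)\triangleq\max\{0,\wt(a_P)-\delta|P|\}$. The surplus is subadditive over disjoint intervals. Therefore
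\[
\Phi(L)\triangleq\frac1L\sum_{j\in\Z}e((j,j+L])\in[0,d]
\]
is nonincreasing along $b_0,\dots,b_I$. Let $i$ be the least index with $\Phi(b_i)-\Phi(b_{i+1})\le\theta d$, and write $b'=b_i$ and $L=b_{i+1}$.

Cut $(j,j+L]$ into consecutive intervals of length $b'$, and let $e_j$ be the sum of their surpluses. Then $e_j\ge e((j,j+L])$ and $\sum_je_j=L\Phi(b')$. Hence
\begin{equation}\label{eq:surplus}
\sum_{j:\ e((j,j+L])=0}e_j\le\theta dL.
\end{equation}

Call the intervals $((k-1)L,kL]$, $k\in\Z$, \emph{segments}. A segment is \emph{dense} if $a$ has more than $\delta L/2$ nonzero terms in it. Let $B=B(x')$ be the union of the segments that lie in $[1,n]$, meet a window, and are dense or adjacent to a dense segment. It consists of at most $C_0d/L$ segments, and hence of at most $C_0d/b$ of the $b$-blocks.

At most $2|{\cal J}|\le4d$ segments meet a window. Let $\mathfrak B_{n,d}$ consist of all unions of at most $C_0d/L$ such segments in $[1,n]$, over all skeletons in the list and all $i<I$. This family does not depend on $x$, and
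\begin{equation}\label{eq:fam}
|\mathfrak B_{n,d}|\le2I\,2^{(2/K+\theta)d}.
\end{equation}
Let ${\cal N}^B$ be the set of $x'\in{\cal N}_d(x)$ with $B(x')=B$.

\subsection{Splitting the Entropy}
Fix $B$, the sets ${\cal A}_P$, a skeleton ${\cal J}$ and an index $i$. Let ${\cal S}$ be the set of words of ${\cal N}^B$ with this skeleton and index that satisfy $x'_P\in{\cal A}_P$ for all $b$-blocks $P\subseteq B$. Assume that ${\cal S}$ is nonempty, and let $A=X'-x$ with $X'$ uniform on ${\cal S}$. Then
\[
\log|{\cal S}|=\sum_uH(A_u|A_{<u}),
\]
and the terms outside the windows vanish by Lemma~\ref{lem:sk}.

Consider a segment $P\subseteq B$. All prefixes of $A$ are admissible. So, given the symbols before $P$, the value $s(X'_P)$ lies in a known interval of length $2\Gamma$. This value determines $X'_P$, because $r$ is free. By the choice of $L$, the segment contributes at most $\log(1+2\Gamma)+\theta^2L\le2\theta^2L$.

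Call a window $J$ \emph{sparse} if $J\subseteq[1,n-L]$ and $J\not\subseteq B$. Put $H_J\triangleq H(A_J|A_{<\min J})$. We have shown that
\begin{equation}\label{eq:split}
\log|{\cal S}|\le2\theta^2C_0d+L+2w+\sum_{J\text{ sparse}}H_J.
\end{equation}

Let ${\cal T}$ be the set of integers $j$ such that $(j,j+L]$ contains a sparse window. Then $|{\cal T}|\le2dL$, and $j+L\le n$ for all $j\in{\cal T}$. A sparse window meets a segment that is neither dense nor adjacent to a dense segment. So, for $j\in{\cal T}$, every outcome of $A$ has at most $\delta L$ nonzero terms in $(j,j+L]$. By \eqref{eq:surplus}, $\sum_{j\in{\cal T}}e_j\le\theta dL$ for every outcome.

Select each $j\in{\cal T}$ independently with probability $p=\theta/d$, and call the selected set $\Omega$. Take copies $A^j$ of $A$, independent of each other and of $\Omega$, and define
\[
Z_u\triangleq\sum_{j\in\Omega}A^j_{j+u}\quad(1\le u\le L).
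\]
We call $(A^j_{j+u})_{u=1}^L$ the $j$-th \emph{piece}. For $0\le u\le L$, let ${\cal F}_u$ consist of $\Omega$ and the symbols $A^j_{\le j+u}$, $j\in\Omega$. Since $\wt(A)\le d$,
\begin{equation}\label{eq:dens}
\sum_{j\in{\cal T}}\Pr\{j\in\Omega,\ A^j_{j+u}\ne0\}\le\theta\quad\text{for every }u.
\end{equation}
We now estimate $H(s(Z)|{\cal F}_0)$ from both sides.

\subsection{Upper Bound}
Delete nonzero entries from the selected pieces in three rounds, by any fixed rule.
\begin{enumerate}
\item In each $b'$-block of each piece, keep at most $\delta b'$ entries. The expected number deleted is at most $p\,\theta dL=\theta^2L$.
\item In each $b'$-block, keep at most $\delta b'$ entries over all pieces together. Let $v_j\in[0,\delta b']$ be the number that the $j$-th piece has there after the first round, with $v_j=0$ if $j\notin\Omega$. Then
\[
\max\Big\{0,\sum_jv_j-\delta b'\Big\}\le\frac1{\delta b'}\sum_{j<j'}v_jv_{j'}.
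\]
Indeed, in each variable the left side is convex and the right side is affine, and the inequality is clear when every $v_j$ is $0$ or $\delta b'$. The $v_j$ are independent, and $\sum_j\E v_j\le\theta b'$ by \eqref{eq:dens}. So this round deletes at most $\theta^2L/(2\delta)$ entries on average.
\item Delete the entries that share their position with an entry of another piece. By \eqref{eq:dens} and independence, there are at most $\theta^2L$ of them on average.
\end{enumerate}
Thus $Z=Z'+Z''$, where $Z'\in\T^L$ has at most $\delta b'$ nonzero terms in each $b'$-block, and $\E\sum_u|Z''_u|\le2\theta^2L/\delta$.

An integer random variable with mean absolute value $\zeta$ has entropy at most
\[
G(\zeta)\triangleq\zeta+(1+\zeta)\log(1+\zeta)-\zeta\log\zeta.
\]
The function $G$ is increasing and concave, so $H(Z'')\le LG(2\theta^2/\delta)$.

Given ${\cal F}_0$, admissibility confines the value of each selected piece to a known interval of length $2\Gamma$. Given also $Z''$, the value $s(Z')$ therefore lies in a known interval of length $2\Gamma|\Omega|$. Each $b'$-block of $Z'$ lies in a fixed set of at most $2^{h_\delta b'}$ patterns. So $s(Z')$ has at most $(1+2\Gamma|\Omega|)2^{\theta^2L}$ possible values. Since $\E|\Omega|\le L$, Jensen's inequality gives
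\begin{equation}\label{eq:up}
H(s(Z)|{\cal F}_0)\le L\left(G(2\theta^2/\delta)+2\theta^2\right).
\end{equation}

\subsection{Lower Bound}
Consider a pair $(j,J)$, where $J$ is a sparse window contained in $(j,j+L]$, and write $J-j=(u,u+w]$. Each sparse window occurs in $L-w+1\ge L/2$ pairs. Call the pair \emph{isolated} if $j\in\Omega$ and $J-j$ meets no interval $J'-j'$ with $J'\in{\cal J}$ and $j'\in\Omega\setminus\{j\}$. At most $2w|{\cal J}|\le4wd$ values of $j'$ can interfere. So the pair is isolated with probability at least $p(1-4w\theta)\ge p/2$.

Fix $\Omega$. The intervals $(u,u+w]$ of the isolated pairs are disjoint. The chain rule for mutual information along ${\cal F}_0,\dots,{\cal F}_L$, and the independence of the copies, give
\begin{equation}\label{eq:chain}
H(s(Z)|{\cal F}_0)\ge\sum_{\text{isolated}}I(s(Z);A^j_J|{\cal F}_u)=\sum_{\text{isolated}}\left(H_J-H(A^j_J|s(Z),{\cal F}_u)\right).
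\end{equation}

For an isolated pair, no other selected piece has a window meeting $(u,u+w]$. So ${\cal F}_u$ determines all the other pieces on this interval. There, $Z$ is a known sequence plus the binary word $v=x_J+A^j_J$. Consequently $s(Z)$ and ${\cal F}_u$ determine
\[
s(v)+\sum_{k=1}^{L-u-w}Z_{u+w+k}\,\beta^{-k}.
\]
Put $T=\lceil\sum_{k=1}^{L-u-w}|Z_{u+w+k}|\varrho^k\rceil$. Lemma~\ref{lem:read}, together with $H(T)\le1+\E T$ and $\log(w+T)\le\log w+T$, gives
\[
H(A^j_J|s(Z),{\cal F}_u)\le C\left(\log w+\E[T|\Omega]\right),
\]
where $C$ depends only on $r$. By \eqref{eq:dens}, $\E[T|j\in\Omega]\le1+2\varrho/(1-\varrho)$. Averaging \eqref{eq:chain} over $\Omega$, we obtain
\begin{equation}\label{eq:low}
H(s(Z)|{\cal F}_0)\ge p\,(L-w+1)\sum_{J\text{ sparse}}\left(\tfrac12H_J-C_3\log w\right),
\end{equation}
where $C_3$ depends only on $r$.

\subsection{Completion of the Proof}
Compare \eqref{eq:up} with \eqref{eq:low}, use $|{\cal J}|\log w\le d/K+\log w$, and substitute into \eqref{eq:split}. The result is
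\[
\log|{\cal S}|\le\left(\frac{2C_3}{K}+\frac{4G(2\theta^2/\delta)}{\theta}+8\theta+2\theta^2C_0\right)d+2C_3\log w+b_I+2w.
\]
There are at most $2I\,2^{2d/K}$ choices of ${\cal J}$ and $i$, and $G(2\theta^2/\delta)/\theta\to0$ as $\theta\to0$. Choosing first $K$ large and then $\theta$ small gives the second assertion of the theorem. The first assertion follows from \eqref{eq:fam}.

\end{document}
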